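# The Minimax Loss of Distributed Convex Optimization "Over-the-Air" in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how well $N$ wireless agents can solve a stream of convex problems that share a solution. The costs are nonsmooth and may change arbitrarily at every use of a noisy fading channel, and the agents pay for both their costs and their disagreement. For well-connected networks, we show that the minimax expected loss per agent over $T$ channel uses grows as $(V/N)\ln T$, up to constants that depend on neither the network size nor the dimension. Here $V$ is the optimal total cost of a noiseless centralized learner. The upper bound is attained by a non-coherent "over-the-air" protocol that needs no channel state information, identifiers or shared randomness, and that works on directed time-varying graphs. The lower bound holds for every protocol under Rayleigh fading. In comparison, the existing scheme based on linear consensus loses $\Omega(\sqrt T)$ for every deterministic choice of step sizes, and orthogonal access at the same peak power loses $\Omega(V\ln T)$. Superposition therefore yields a gain of order $N$.

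## I. Introduction

In a wireless multiagent system, each new measurement is known at first to only one agent. The others act on outdated estimates until the information reaches them. If they react too readily to what they receive, noise drives their estimates apart. This paper determines the price of that conflict and shows that it falls as the network becomes denser.

### A. Time-varying objectives with a common solution

Agrawal, Cavalcante, Yukawa and Stańczak [1] study agents that receive nonnegative convex costs, all vanishing at one unknown point. The agents should agree on points that solve as many of these problems as possible. The algorithm in [1] follows [3] in alternating the adaptive projected subgradient method [2] with a linear consensus step. That step uses non-coherent over-the-air computation (OTA-C) [4].

The guarantees in [1], and their extension to directed graphs [5], are asymptotic. The simulations in [1] also suggest that OTA-C improves as agents are added, whereas scheduled broadcasting does not. This leaves two questions: what is the best possible performance, and how much of it is due to superposition?

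### B. Summary of contributions

We answer both questions for the cumulative loss, defined as average cost plus average disagreement. In dimension $M$, Theorem 1 gives a protocol with expected loss
$$O\Big(V\,\frac{\ln T}{N}+V M^3\ln^2(NM\ln T)\Big).$$
It requires no smoothness, error bound or interior point of the solution set. Theorem 2 shows that the first term is necessary, for every convex domain and every norm. In single-hop networks with equal gains and link signal-to-noise ratio (SNR) at least one, the coefficient of $\ln T$ is determined up to absolute constants.

Three ideas lead to the upper bound. First, agents raise an alarm only when they see a violation or hear another alarm. The loss per slot and the transmitted energy are then both controlled by the number of alarmed agents, and this produces the factor $1/N$. Second, only this one-bit alarm needs error probability $1/T$. Updates are sent much less reliably and are audited in the background. Third, a nearly optimal centralized learner can be converted, at a constant-factor cost, into one with few and short updates.

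The lower bound rests on a converse observation. A receiver that reacts quickly to a true change must often be led by noise to disagree with another receiver.

### C. Related existing studies

Quantitative results for non-coherent OTA-C treat fixed objectives and use diminishing step sizes [6], [7]. For general convex costs without a common solution, distributed online optimization has regret of order $\sqrt T$ even over error-free links; see, e.g., [8]. Horizon-free bounds are known for *centralized* learners through convex body chasing [9], [10] and related online learning problems [11]–[13]. Quantized cutting planes go back to [14]. Combining them with noisy beeping simulations [15] costs order $\ln(NT)$ channel uses per bit, which gives neither the factor $1/N$ nor the coefficient $V$.

We use several known devices:

- the cumulative-sum detector [16], with its logarithmic delay [17] and its use with physical-layer fusion [18], [19];
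- bitwise maximum computation over the air, as in [20];
- two interleaved learners to absorb a delay [21];
- unreliable transmission followed by reliable confirmation [22];
- the trace potential for variable-metric methods from [12], which is used for Rule B below.

Sections II and III give the preliminaries and the model. Section IV presents the optimization step and the main theorems, and Section V gives the communication protocol. Section VI applies the results to field estimation. All proofs are in Section VIII.

## II. Notations and Preliminaries

Throughout, $M\ge1$, $N\ge2$, $T\ge3$, $H:=M\ln(2T)$ and $x^+:=\max\{x,0\}$. We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^M$ and a convex body $\mathcal X$ of diameter one. A *cost* is a nonnegative, convex, 1-Lipschitz function $\Theta$ on $\mathbb R^M$, and $\Theta'(h)$ denotes a subgradient at $h$. A family of costs is *consistent* if it has a common zero in $\mathcal X$. Its members are then at most one on $\mathcal X$.

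Let $z$ be the centroid of a convex body $\mathcal K$. Grünbaum's inequality [23] states that every half-space containing $z$ contains at least a fraction $1/e$ of the volume of $\mathcal K$. Minkowski's inclusion $\mathcal K-z\subset-M(\mathcal K-z)$ gives, for every affine function $a$,
$$\max_{\mathcal K}a-a(z)\ge\frac{\max_{\mathcal K}a-\min_{\mathcal K}a}{M+1}.\tag{1}$$
We also use Ville's inequality: a nonnegative supermartingale starting at one ever reaches $x$ with probability at most $1/x$.

**Definition 1 (Centralized value).** In move $j$ of the *cutting game*, a deterministic learner chooses $p_j\in\mathcal X$. An adversary answers with a 1-Lipschitz affine function $a_j$, and the learner pays $a_j(p_j)^+$. All answers must be nonpositive at some common point of $\mathcal X$. Let $V_n$ be the minimax total payment in $n$ moves, and let $V:=\sup_nV_n$.

By linearization, $V$ is also the minimax total cost of a single learner facing a consistent sequence of costs. The following bounds are essentially known [9], [10].

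**Lemma 1.** We have $1/2\le V\le M/2$. For $\mathcal X=[0,1]^M$ with the maximum norm, $V=M/2$.

*Proof.* See Section VIII-C. ∎

## III. System and Problem Description

Let $\mathcal A:=\{1,\dots,N\}$. In slot $i=1,\dots,T$, agent $k$ outputs an estimate $h_{k,i}\in\mathcal X$, then learns its cost $\Theta_{k,i}$, and then uses the channel once.

**Assumption 1.** The family $(\Theta_{k,i})$ is consistent, with a common zero $h^\star\in\mathcal X$.

Agent $j$ sends a complex symbol with $|s_{j,i}|\le1$, and agent $r$ receives
$$q_{r,i}=\sum_{j\ne r}\xi_{jr,i}\,s_{j,i}+w_{r,i}.$$
In a *protocol*, the decisions of an agent depend on the costs and signals it has received and on random seeds. The agents do not observe the fading coefficients $\xi_{jr,i}$.

**Assumption 2.** There are $\sigma^2>0$, $K\ge1$ and $\kappa\in(0,1]$ such that the following hold.

(i) The channel variables are independent across slots and independent of the seeds. The noise is independent of the fading, and $w_{r,i}\sim\mathcal{CN}(0,\sigma^2)$.

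(ii) The mean gains $g_{jr,i}:=\mathbb E|\xi_{jr,i}|^2$ satisfy $g_{jr,i}\le1$ and $\mathbb E|\xi_{jr,i}|^4\le Kg_{jr,i}^2$.

(iii) For every slot $i$ and every $\mathcal U\subset\mathcal A$,
$$\sum_{j\in\mathcal U,\ r\notin\mathcal U}g_{jr,i}\ge\kappa\,|\mathcal U|\,(N-|\mathcal U|).\tag{2}$$

*Remark 1.* Gains may be non-reciprocal and time-varying, and different links may be correlated. Condition (2) holds with $\kappa$ independent of $N$ when agents are added to a region in which the path gain is bounded below. For reciprocal gains, it suffices that the algebraic connectivity is at least $\kappa N$, which allows multi-hop networks. Any strongly connected graph of links with gain at least $g_0$ gives $\kappa=4g_0/N^2$.

The problem in slot $i$ is to minimize $\sum_k\Theta_{k,i}(h_k)$ subject to $h_1=\dots=h_N$. We charge its exact-penalty form
$$\ell_i:=\frac1N\sum_k\Theta_{k,i}(h_{k,i})+\frac1{N^2}\sum_{k,r}\|h_{k,i}-h_{r,i}\|.$$
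By the Lipschitz property,
$$\frac1{N^2}\sum_{k,r}\Theta_{k,i}(h_{r,i})\le\ell_i\le2.\tag{3}$$
The *loss* of a protocol on a given channel is
$$R_T:=\sup\ \mathbb E\sum_{i=1}^T\ell_i,$$
where the supremum is over all consistent families. By (3), $R_T$ also bounds the usual regret, averaged over the agents. A closed convex local constraint $\mathcal X_{k,i}\ni h^\star$ can be charged through the cost $\max\{\Theta_{k,i},\operatorname{dist}(\cdot,\mathcal X_{k,i})\}$.

Below, $c_0$ denotes an absolute constant, and $C$ denotes a constant depending only on $(\kappa,K,\sigma^2)$. Both may change between occurrences. We put
$$\chi:=\frac{\sigma^2+\sigma^4/\kappa}{\kappa^2}.$$

## IV. Proposed Algorithm

The algorithm alternates two steps. In the *local step*, an agent whose cost exceeds $1/T$ at the common estimate describes this violation by a short word. In the *consensus step*, the network selects one word, and every agent applies the same update. We first specify what the words must achieve.

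**Definition 2 (Update rule).** A *rule* deterministically proposes a point $h_j\in\mathcal X$ from the previous words. Given a cost $\Theta_j$, it then produces a new word of $b$ bits. It is a *$(W,J,b)$-rule* if, whenever $\Theta_1,\dots,\Theta_n$ are consistent and $\Theta_j(h_j)>1/T$ for all $j\le n$, we have
$$n\le J\qquad\text{and}\qquad\sum_{j\le n}\Theta_j(h_j)\le W.$$

In the following rules, all choices are made by fixed conventions. If corrupted words make a step undefined, the rule returns a fixed point of $\mathcal X$ and the zero word from then on.

**Rule A (any norm).** Set
$$\varepsilon:=\frac1{2T},\quad\delta:=\frac1{3H},\quad\rho:=\frac{\delta}{2M+2},\quad J:=\lceil\rho^{-M}H\rceil,\quad\eta:=\frac1{8J}.$$
Fix a strategy that pays at most $V+1$ in the cutting game with $J+\lceil(V+1)/\eta\rceil+2$ moves. The state consists of a position in this game and a convex body $\mathcal K$, initially $\mathcal X$. Write $|a|_{\mathcal K}:=\max_{\mathcal K}|a|$.

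1. *Point.* While the strategy's current move $p$ has $\operatorname{dist}(p,\mathcal K)>\eta$, answer with a 1-Lipschitz affine function that is nonpositive on $\mathcal K$ and equals $\operatorname{dist}(p,\mathcal K)$ at $p$. Then let $p'$ be a point of $\mathcal K$ nearest to $p$, and let $z$ be the centroid of $\mathcal K$. Propose $h:=(1-\delta)p'+\delta z$.

2. *Word.* For each power of two $\omega\in[\varepsilon,1]$, take a maximal $\eta\omega$-separated subset, in the norm $|\cdot|_{\mathcal K}$, of the 1-Lipschitz affine functions of norm at most $\omega$. Given $\Theta$, put
$$a(x):=\Theta(h)-\varepsilon+\langle\Theta'(h),x-h\rangle.$$
The word names the scale with $\omega/2<|a|_{\mathcal K}\le\omega$ and a member $a'$ of its subset with $|a-a'|_{\mathcal K}\le\eta\omega$.

3. *Update.* Put $\hat a:=a'-\eta\omega$. Answer $p$ with $\hat a$, and replace $\mathcal K$ by $\mathcal K\cap\{\hat a\le0\}$.

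**Rule B (Euclidean norm).** Set $\tau:=1/(144H)$. The state consists of the proposed point $h\in\mathcal X$ and a positive definite matrix $A$, initially $I$. Given $\Theta$, put
$$\omega:=\|A^{1/2}\Theta'(h)\|,\qquad v:=A^{1/2}\Theta'(h)/\omega.$$
Round $v$ to the grid of mesh $\tau/\sqrt M$ and normalize it, obtaining a unit vector $\tilde v$ with $\|\tilde v-v\|\le\tau$. The word names $\tilde v$ and $\mu:=\tau\lceil\Theta(h)/(2\omega\tau)\rceil$. With $\beta:=\mu/(1+\mu)$, the update is
$$A_+:=A-\beta A^{1/2}\tilde v\tilde v^TA^{1/2},\qquad h_+:=\mathsf P\big(h-\beta A^{1/2}\tilde v\big),$$
where $\mathsf P$ is the projection onto $\mathcal X$ in the metric $A_+^{-1}$.

**Proposition 1.** (i) Rule A is a $(2V+5,J,b)$-rule with $\ln J=O(M\ln H)$ and $b=O(M^2\ln H)$.

(ii) Rule B is an $(8M+1,\lceil2304H^2\rceil,b)$-rule with $b=O(M\ln H)$.

*Proof.* See Section VIII-D. ∎

Together with the consensus step of Section V, these rules give the first main result.

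**Theorem 1.** Under Assumptions 1 and 2, the following hold.

(i) With Rule A, the protocol of Section V satisfies
$$R_T\le V\Big(c_0\,\chi\,\frac{\ln T}{N}+CM^3\ln^2(NH)\Big).$$

(ii) For the Euclidean norm and Rule B, it satisfies
$$R_T\le M\Big(c_0\,\chi\,\frac{\ln T}{N}+CM\ln^2(NH)\Big).$$

The agents are half-duplex and run identical programs without shared randomness. They know the domain, the norm and $(N,T,\kappa,K,\sigma^2)$, but no gains.

The converse allows the agents identifiers, shared randomness, full-duplex operation and knowledge of all mean gains.

**Theorem 2.** Let all $\xi_{jr,i}\sim\mathcal{CN}(0,g_{jr,i})$ and $w_{r,i}\sim\mathcal{CN}(0,\sigma^2)$ be independent. Consider any protocol that always satisfies $\sum_jg_{jr,i}|s_{j,i}|^2\le S\sigma^2$ at every receiver. If $d:=\lfloor\ln T/(12S)\rfloor\ge1$ and $nd\le T$, then
$$R_T\ge\frac{2d}{9}\cdot\frac{V_n-n(2/e)^{2d}}{1+n^2d^2N^2/\sqrt T}.\tag{4}$$
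Hence every sequence of such protocols has $\liminf_{T\to\infty}R_T/\ln T\ge V/(54S)$.

*Proof of Theorems 1 and 2.* See Sections VIII-A and VIII-B. ∎

Under Assumption 2, every protocol meets the condition of Theorem 2 with $S=N/\sigma^2$. Let $R_T^\star$ be the infimum of $R_T$ over all protocols. On the Rayleigh channels of Theorem 2 that satisfy Assumption 2, we obtain
$$\boxed{\ \frac{\sigma^2V}{54N}\le\liminf_{T\to\infty}\frac{R^\star_T}{\ln T}\le\limsup_{T\to\infty}\frac{R^\star_T}{\ln T}\le\frac{c_0\,\chi V}{N}.\ }\tag{5}$$
If all gains equal one and $\sigma^2\le1$, then $\chi\le2\sigma^2$. The coefficient of $\ln T$ is then, up to absolute constants, the centralized value divided by the aggregate SNR.

*Remark 2.* The first term in Theorem 1 dominates only for very long horizons. For shorter horizons, the bound is polynomial in $M$, $\ln N$ and $\ln\ln T$. We do not claim that this second term is optimal. Rule A is not claimed to be computationally efficient, whereas an update of Rule B needs only a matrix square root, a rank-one correction and a projection.

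*Remark 3.* If $T$ is unknown, the agents can restart with horizons $2^{2^m}$, $m=1,2,\dots$. This multiplies the first term by at most four and the second by $O(1+\ln\ln T)$.

## V. Over-the-Air Computation Protocols

### A. The OTA-C protocol design

All communication uses one primitive. Put
$$\nu:=\frac\kappa{32},\qquad\theta:=\frac1{2\sigma^2+\sigma^4/\nu},\qquad C_1:=1+8K+\frac{4K\sigma^4}{\nu}.$$
A *wave* with threshold $\Lambda>0$ starts at a stopping time and uses a prescribed sequence of slots, indexed by $t$. Each agent is either passive or active, and active agents remain active.

An active agent sends a symbol of modulus one with a fresh uniform phase. A passive agent $r$ listens and updates
$$D_r\leftarrow\big(D_r+|q_{r,t}|^2-\sigma^2-\nu\big)^+,$$
starting from zero. It becomes active when $D_r\ge\Lambda$. Agents may also be activated externally before a channel use, in any nonanticipating way. Let $n_t$ be the number of active agents in slot $t$.

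**Lemma 2.** (i) Fix a sequence of $L$ slots. With probability at least $1-NLe^{-\theta\Lambda}$, every agent $r$ has $\sum_t(|w_{r,t}|^2-\sigma^2-\nu)<\Lambda$ on every interval of this sequence.

(ii) Let $1\le u\le N$ and $0<f\le1/2$. Conditionally on the past at the start of a wave, with probability at least $1-f$,
$$\sum_{t:\,n_t<N}\min\{n_t,u\}\le\Gamma(u,f):=\frac{32}{\kappa^2}\Big(\Lambda+C_1u\ln\frac{2N}f\Big).\tag{6}$$

(iii) For $0<f\le1/2$, there is an *OR test* of at most $C\ln(N/f)$ slots in which every agent outputs the OR of all input bits, except with probability $f$. The test cannot err if all inputs are one.

*Proof.* See Section VIII-E. ∎

With $u=1$, (6) bounds the time a wave needs to spread. With $u=N$, it bounds the energy spent, which in turn bounds the loss. The threshold $\Lambda$ is not multiplied by $u$, and this is the source of the factor $1/N$.

### B. Deploying the proposed scheme using OTA-C

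Fix a $(W,J,b)$-rule with $W,J\ge1$, and set
$$\bar b:=b+\lceil\log_2(J+1)\rceil,\qquad Z:=NJ\bar b\ln T,\qquad f:=Z^{-C_2}.$$
Here $C_2$ is a sufficiently large constant depending only on $(\kappa,K,\sigma^2)$.

Slots are assigned cyclically to three subchannels, in the order *control*, *audit*, *alarm*. The control subchannel carries consecutive OR tests with error probability $f$ and length $L\le C\ln(N/f)$. Each test occupies a *frame* of $3L$ slots.

Every agent keeps two copies of the rule and proceeds in stages, each consisting of whole frames. Throughout stage $j$, its estimate is the point proposed by copy $j\bmod2$.

1) *Alarm.* At the start of each stage, the agent enters a new wave on the alarm subchannel as a passive agent, with threshold $\Lambda:=\theta^{-1}\ln(NT^2)$. It is activated externally as soon as its cost at its estimate exceeds $1/T$. We call this a *violation*.

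2) *Report.* The first $\bar b$ frames of stage $j\ge2$ report on stage $j-1$. Each agent that saw a violation in that stage is a candidate. It takes the cost with the largest observed value $c$, and forms the string consisting of $\lceil Jc\rceil$ in binary followed by the rule's word for that cost.

In each test, the remaining candidates input their next bit, and all other agents input zero. A candidate withdraws if its input is zero and its output is one. Without errors, the outputs spell the lexicographically largest string. Every agent passes the resulting word to copy $(j-1)\bmod2$.

3) *Closing.* In every other frame, an agent inputs one if it is passive and zero if it is active. Output zero ends its stage.

4) *Audit.* With $\Gamma$ evaluated at the alarm threshold, define
$$G:=3\Gamma(N,f)+3NL(\bar b+3),\qquad Q:=\lceil(2J+1)(G+\bar b+1)\rceil.$$
An agent's *record* lists the frames in which its control output was zero. Its *counter* increases with every such output and with every slot in which it is active in the alarm wave. When the counter exceeds $Q$, the agent *retires*: it freezes its estimate, record and counter, and takes part only in audits.

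Audits run consecutively and use OR tests with error probability $T^{-2}$. At the start of an audit, each agent saves its retirement status and its record, padded to $(Q+1)\lceil\log_2(T+1)\rceil$ bits. One test asks whether any agent has retired. For each bit position, two tests ask whether a zero occurs and whether a one occurs.

If an audit finds a retired agent or unequal records, the agents restart from scratch. The restarted run uses $f=T^{-2}$ and has no counters or audits.

**Proposition 2.** Under Assumptions 1 and 2, this protocol satisfies
$$R_T\le W\Big(c_0\,\chi\,\frac{\ln T}N+C\,\bar b\ln Z\Big).$$

*Proof.* See Section VIII-F. ∎

## VI. Exemplary Application

Consider set-theoretic field estimation, as in [1]. Agent $k$ obtains a feature vector $\vartheta_{k,i}$, normalized so that $\|\vartheta_{k,i}\|_1\le1$. It also obtains a measurement $y_{k,i}$ within $\epsilon_k$ of $\langle h^\star,\vartheta_{k,i}\rangle$, where $h^\star\in[0,1]^M$. The costs
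$$\Theta_{k,i}(h)=\big(|\langle h,\vartheta_{k,i}\rangle-y_{k,i}|-\epsilon_k\big)^+$$
are consistent and 1-Lipschitz in the maximum norm, for which $V=M/2$. The adversary in Lemma 1 needs only measurements of single coordinates, so the lower bound applies when such features are allowed.

For fixed channel constants, (5) shows that the optimal loss grows as $(M/N)\ln T$. If at most one agent transmits per slot at the same peak power, Theorem 2 applies with $S=1/\sigma^2$. The loss is then at least $(\sigma^2/108-o(1))M\ln T$, whatever the scheduling and coding.

We finally compare with linear consensus. For $M=1$ and $\mathcal X=[0,1]$, the unperturbed scheme of [1] is
$$h_{r,i+1}=\lambda_{r,i}+\alpha_i\big(\hat v_{r,i}-\hat v'_{r,i}\lambda_{r,i}\big).\tag{7}$$
Here $\lambda_{r,i}\in[0,1]$ is the output of the local step, and it equals the projection of $h_{r,i}$ when the cost is zero. Each of $\hat v_{r,i}$ and $\hat v'_{r,i}$ is an average of $B$ received energies minus $\sigma^2$. We grant this scheme a whole iteration per slot.

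**Proposition 3.** On the channel of Theorem 2 with unit gains, scheme (7) has $R_T=\Omega(\sqrt T)$ for all deterministic step sizes $\alpha_i\ge0$, even if they depend on $T$. The implied constant depends only on $N$, $B$ and $\sigma^2$.

*Proof.* See Section VIII-G. ∎

## VII. Conclusions

When time-varying convex problems share a solution, keeping wireless agents both accurate and in agreement costs order $(V/N)\ln T$. Identical agents attain this order using only on-off signals and energy detection. Neither the existing linear consensus scheme nor orthogonal access does. The optimal lower-order term, the optimal dependence on $\kappa$, and the case of only approximately consistent costs remain open.

## VIII. Supplementary Material

### A. Proof of Theorem 1

Apply Proposition 2 to the rules of Proposition 1. For Rule A, Lemma 1 gives $W=2V+5\le12V$. Moreover, $\bar b=O(M^2\ln H)$ and $\ln Z=O(\ln N+M\ln H)$. For Rule B, we have $W\le9M$, $\bar b=O(M\ln H)$ and $\ln Z=O(\ln(NH))$. Substitution proves both parts. ∎

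### B. Proof of Theorem 2

*1) Two receivers.* Consider two consistent families that coincide before a window $\mathcal W$ of $d$ consecutive slots. Denote their expectations by $\mathbb E$ and $\mathbb E'$. Suppose that an agent $r\ne1$ has the same costs in both families. We claim that, for $i\in\mathcal W$,
$$\|\mathbb E'h_{r,i}-\mathbb Eh_{1,i}\|\le\sqrt T\;\mathbb E\|h_{r,i}-h_{1,i}\|+(2/e)^{2d}.\tag{8}$$

Condition on all seeds and on all signals received before $\mathcal W$. These have the same law under both families. Let $\mathbf q_k$ collect the signals of agent $k$ in $\mathcal W$. Then $h_{r,i}=F_r(\mathbf q_r)$ with the same function $F_r$ under both families, and $h_{1,i}=F_1(\mathbf q_1)$ under the first family.

Let $\mathbb P$ be the conditional law of $(\mathbf q_r,\mathbf q_1)$ under the first family. Let $\tilde{\mathbb P}$ be the product of the conditional law of $\mathbf q_r$ under the *second* family and that of $\mathbf q_1$ under the *first*.

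Given the entire past, the signals received in one slot are independent centered complex Gaussians with variances in $[\sigma^2,\sigma^2(1+S)]$. Given only part of the past, their law is a mixture of such laws. The chain rule therefore gives the following density bounds, with products over the $2d$ samples:
$$\text{density of }\mathbb P\ \ge\ \prod\frac{e^{-|q|^2/\sigma^2}}{\pi\sigma^2(1+S)},\qquad
\text{density of }\tilde{\mathbb P}\ \le\ \prod\frac{e^{-|q|^2/(\sigma^2(1+S))}}{\pi\sigma^2}.$$
Put $Y:=\sum|q|^2/(\sigma^2(1+S))$. On the event $\{Y\le4d\}$,
$$\frac{\mathrm d\tilde{\mathbb P}}{\mathrm d\mathbb P}\le(1+S)^{2d}e^{SY}\le e^{6dS}\le\sqrt T.$$
The mixture description also gives $\tilde{\mathbb E}e^{Y/2}\le2^{2d}$, so $\tilde{\mathbb P}(Y>4d)\le(2/e)^{2d}$. Since $\|F_r-F_1\|\le1$,
$$\tilde{\mathbb E}\|F_r-F_1\|\le\sqrt T\,\mathbb E_{\mathbb P}\|F_r-F_1\|+(2/e)^{2d}.$$
Removing the conditioning and applying Jensen's inequality proves (8).

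*2) A strategy for the cutting game.* Call agents $1,\dots,\lfloor N/2\rfloor$ *informed*. Choose $n$ successive segments of slots, each consisting of $\lfloor T/(nd)\rfloor\ge T/(2nd)$ disjoint windows of length $d$.

Suppose that answers $a_1,\dots,a_{j-1}$ and windows $\mathcal W_1,\dots,\mathcal W_{j-1}$ have been fixed. Give the informed agents the cost $a_l^+$ throughout $\mathcal W_l$ for each $l<j$, and set all other costs to zero. This family is consistent. Denote its expectation by $\mathbb E_{j-1}$.

Its total expected loss is at most $R_T$. Hence segment $j$ has a first window $\mathcal W_j$ with expected loss at most $2ndR_T/T$. For $i\in\mathcal W_j$ and every $r$, it follows that
$$\mathbb E_{j-1}\|h_{r,i}-h_{1,i}\|\le2ndN^2R_T/T.$$
The strategy plays
$$p_j:=\frac1d\sum_{i\in\mathcal W_j}\mathbb E_{j-1}h_{1,i}\in\mathcal X,$$
which depends only on the previous answers.

Let $a_j$ be any legal answer. By (8), for every uninformed agent $r$, the average of $\mathbb E_jh_{r,i}$ over $\mathcal W_j$ lies within
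$$\zeta:=(2/e)^{2d}+2ndN^2R_T/\sqrt T$$
of $p_j$. We have $\lfloor N/2\rfloor\lceil N/2\rceil\ge2N^2/9$. Thus (3) and the convexity of $a_j^+$ give
$$\mathbb E_j\sum_{i\in\mathcal W_j}\ell_i\ge\frac{2d}9\big(a_j(p_j)^+-\zeta\big).$$
By causality, the same inequality holds with $\mathbb E_n$ in place of $\mathbb E_j$. Summing over $j$ and taking the supremum over legal answers yields
$$R_T\ge\frac{2d}9\,(V_n-n\zeta).$$
Solving for $R_T$ gives (4). For the last assertion, let $T\to\infty$ and then $n\to\infty$. ∎

### C. Proof of Lemma 1

Choose $x,y\in\mathcal X$ and a linear functional $\varphi$ of norm one with $\varphi(x-y)=1$. The legal answers $\varphi(\cdot-y)$ and $\varphi(x-\cdot)$ sum to one, so $V\ge1/2$. On the cube, the adversary can use this argument in each coordinate in turn, so $V\ge M/2$.

For the upper bound, let $\psi_{\mathcal K}$ denote the support function of $\mathcal K$. The Steiner point in a normed space [10] is a selection $\mathsf s(\mathcal K)\in\mathcal K$ for compact convex sets such that
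$$\|\mathsf s(\mathcal K)-\mathsf s(\mathcal K')\|\le M\int|\psi_{\mathcal K}-\psi_{\mathcal K'}|\,\mathrm d\pi,$$
where $\pi$ is a symmetric probability measure on the dual unit sphere.

Let the learner play the Steiner point of the subset of $\mathcal X$ on which all previous answers are nonpositive. Then $a_j(p_j)^+\le\|p_j-p_{j+1}\|$. These sets are nested, so the sum telescopes. By the symmetry of $\pi$, it is at most $M\int\psi_{\mathcal X}\,\mathrm d\pi\le M/2$. ∎

### D. Proof of Proposition 1

*1) Rule A.* We first show by induction that $\mathcal K$ contains
$$\mathcal X^\star:=h^\star+\varepsilon(\mathcal X-h^\star).$$
We have $a\le\Theta-\varepsilon$, $a(h)>\varepsilon$ and $a(h^\star)<0$. With $\Delta:=\max_{\mathcal K}a-\min_{\mathcal K}a$, it follows that $\varepsilon\le|a|_{\mathcal K}\le\Delta\le1$. The word is therefore defined, and
$$a-2\eta\omega\le\hat a\le a\quad\text{on }\mathcal K.\tag{9}$$
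Since $\Theta\le\varepsilon$ on $\mathcal X^\star$, the update retains $\mathcal X^\star$. In particular, the volume of $\mathcal K$ never falls below $e^{-H}\operatorname{vol}\mathcal X$.

Next we bound the number of rounds. Let $x$ maximize $a$ on $\mathcal K$, and put $y:=(1-\delta)p'+\delta x\in\mathcal K$. By (1),
$$a(y)=a(h)+\delta\big(a(x)-a(z)\big)>2\rho\Delta.$$
Hence $a>\rho\Delta$ on the set $y+\rho(\mathcal K-y)\subset\mathcal K$. Since $\eta\le\rho/8$ and $\omega<2\Delta$, we have $2\eta\omega<\rho\Delta$. By (9), this entire set is removed. Every round thus removes at least a fraction $\rho^M$ of the volume, so there are at most $\rho^{-M}H\le J$ rounds.

By Grünbaum's inequality, each round with $\hat a(z)>0$ removes at least a fraction $1/e$. There are at most $eH\le1/\delta$ such rounds.

All answers given to the strategy are nonpositive at $h^\star$ and hence legal. Each answer in step 1 costs the strategy more than $\eta$, so there are at most $(V+1)/\eta$ of them. The prescribed number of moves is therefore never exhausted. By (9),
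$$\tfrac12\Theta(h)\le a(h)\le\hat a(h)+2\eta\le\hat a(p)^++3\eta+\delta\,\mathbf 1\{\hat a(z)>0\}.$$
Summing over the rounds gives
$$\sum\Theta(h)\le2\big(V+1+\tfrac38+1\big)\le2V+5.$$

Finally, the affine functions form a space of dimension $M+1$, so each separated set has at most $(3/\eta)^{M+1}$ elements. There are at most $1+\log_2(2T)$ scales. Since $M\le H$, the bounds on $\ln J$ and $b$ follow.

*2) Rule B.* Put $y:=A^{-1/2}(h-h^\star)$ and $\Phi:=\|y\|^2$. Initially $\Phi\le1$. We show by induction that $\Phi\le2$ in every round.

Suppose that $\Phi\le2$ in the current round. By convexity,
$$\Theta(h)/\omega\le\langle v,y\rangle\le3/2.$$
Therefore $\omega\ge2/(3T)$, $\tau\le\mu\le1$ and $\langle v,y\rangle\ge2(\mu-\tau)$.

Let $\phi(x):=x^2-2x$. Then $\phi(\langle v,y\rangle)\le-\langle v,y\rangle/2\le\tau-\mu$. The function $\phi$ is 5-Lipschitz on $[-3/2,3/2]$, so $\phi(\langle\tilde v,y\rangle)\le9\tau-\mu$.

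We have $A_+^{-1}=A^{-1/2}(I+\mu\tilde v\tilde v^T)A^{-1/2}$. The projection is nonexpansive in this metric, so
$$\Phi_+\le(y-\beta\tilde v)^T(I+\mu\tilde v\tilde v^T)(y-\beta\tilde v)=\Phi+\mu\phi(\langle\tilde v,y\rangle)+\frac{\mu^2}{1+\mu}\le\Phi+9\tau\mu.\tag{10}$$

Now put $E:=(I+T^{-2}A^{-1})^{-1}\preceq I$. Since $v^TA^{-1}v\le\omega^{-2}$,
$$v^TEv\ge\frac1{v^TE^{-1}v}\ge\frac4{13}.$$
By concavity, the round decreases $\ln\det(I+T^2A)$ by at least
$$\beta\,\tilde v^TE\tilde v\ge\frac\mu2\Big(\frac4{13}-2\tau\Big)\ge\frac\mu8.$$
This potential is nonnegative and initially at most $2H$. Hence $\sum\mu\le16H$ over the rounds so far. Inequality (10) gives $\Phi_+\le1+144\tau H=2$, which completes the induction. Since $\mu\ge\tau$, there are at most $2304H^2$ rounds.

It remains to bound the costs. Jensen's inequality gives $v^TA^{1/2}v\ge(v^TA^{-1}v)^{-1/2}\ge\omega$. By concavity and $A\preceq I$, the round decreases $\operatorname{tr}A^{1/2}$ by at least
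$$\frac\beta2\,\tilde v^TA^{1/2}\tilde v\ge\frac\mu4(\omega-2\tau)\ge\frac{\Theta(h)}8-\frac{\mu\tau}2.$$
The initial trace is $M$, so $\sum\Theta(h)\le8M+64\tau H\le8M+1$. A word needs $O(M\ln(\sqrt M/\tau))=O(M\ln H)$ bits. ∎

### E. Proof of Lemma 2

(i) We have $\theta\sigma^2\le1/2$ and $\theta\sigma^4\le\nu$. Thus
$$\mathbb Ee^{\theta(|w|^2-\sigma^2-\nu)}=\frac{e^{-\theta\sigma^2-\theta\nu}}{1-\theta\sigma^2}\le e^{\theta^2\sigma^4-\theta\nu}\le1.$$
Apply Ville's inequality to each agent and each starting slot, and take a union bound.

(ii) Condition on the past at a slot with $n_t\ge1$, and let $r$ be passive. Let $m$ be the sum of the gains from the active agents to $r$, and put $X:=|q_{r,t}|^2$.

Because the phases are independent and uniform, the noiseless received signal has second moment $m$. Its fourth moment is at most $2\,\mathbb E(\sum_j|\xi_{jr}|^2)^2\le2Km^2$, where the sum is over the active agents. Adding the noise gives
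$$\mathbb EX=\sigma^2+m,\qquad\mathbb EX^2\le2K(\sigma^2+m)^2.$$
For $\lambda>0$, the inequality $1-e^{-x}\ge x/(1+x)$ and the Cauchy–Schwarz inequality yield
$$1-\mathbb Ee^{-\lambda X}\ge\frac{(\lambda\mathbb EX)^2}{\lambda\mathbb EX+\lambda^2\mathbb EX^2}\ge\frac{\lambda(\sigma^2+m)}{1+2K\lambda(\sigma^2+m)}.$$

The right side increases with $m$. Put $u_t:=\min\{n_t,u\}$, and replace $m$ by $m_{r,t}:=mu_t/n_t$, which is at most both $m$ and $u$. Then
$$\ln\mathbb Ee^{-\lambda X}\le-\lambda(\sigma^2+m_{r,t})+2K\lambda^2(\sigma^2+m_{r,t})^2.$$
Choose $\lambda:=1/((C_1-1)u)$. Since $(\sigma^2+m_{r,t})^2\le2\sigma^4+2um_{r,t}$, we obtain
$$\mathbb E\exp\big(\lambda(\sigma^2+m_{r,t}/2-\nu-X)\big)\le1.\tag{11}$$

Let $t_1$ be the first slot with $n_t\ge1$, and let $t_2\ge t_1$ be the first with $N-n_t\le\kappa N/4$. For each agent and each of these two starting times, (11) defines a supermartingale, stopped when the agent becomes active. By Ville's inequality, with probability at least $1-f$, all $2N$ supermartingales stay below $2N/f$. Assume this event.

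Suppose that $r$ is passive in a slot $t'\ge t_l$, where $l\in\{1,2\}$. Its detector has not fired, so
$$\sum_{t_l\le t<t'}\big(|q_{r,t}|^2-\sigma^2-\nu\big)<\Lambda.$$
Add the supermartingale bound, and bound the term of slot $t'$ by $u$. Since $2\nu=\kappa/16$, this gives
$$\sum_{t=t_l}^{t'}\Big(\frac{m_{r,t}}2-\frac\kappa{16}\Big)\le\Lambda':=\Lambda+C_1u\ln\frac{2N}f.\tag{12}$$

For $t_1\le t<t_2$, condition (2) gives
$$\sum_{r\text{ passive}}\Big(\frac{m_{r,t}}2-\frac\kappa{16}\Big)\ge\kappa(N-n_t)\Big(\frac{u_t}2-\frac1{16}\Big)\ge\frac{\kappa^2Nu_t}{16}.$$
Summing (12) over the agents therefore yields $\sum_{t_1\le t<t_2}u_t\le16\Lambda'/\kappa^2$.

Now let $t\ge t_2$ and $n_t<N$. By (2), a passive agent has total incoming gain at least $\kappa(N-1)\ge\kappa N/2$. At most $\kappa N/4$ of it comes from passive agents. Hence $m_{r,t}\ge\kappa u_t/4$, and each summand in (12) is at least $\kappa u_t/16$.

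On any finite initial part of this phase, apply (12) to an agent that is still passive in its last slot. The phase thus contributes at most $16\Lambda'/\kappa$. Adding the two phases proves (6).

(iii) Run a wave whose initially active agents are those with input one. Use the threshold $\Lambda=C'\ln(N/f)$ and $L=\lfloor\Gamma(1,f)\rfloor+1$ slots. Each agent outputs one exactly when it ends active.

If some input is one, part (ii) with $u=1$ bounds the error probability by $f$. If all inputs are zero, part (i) bounds it by $NL(f/N)^{\theta C'}$. Since $N/f\ge4$, this is at most $f$ for a sufficiently large constant $C'$. An agent with input one always outputs one, which proves the last claim. ∎

### F. Proof of Proposition 2

Costs are at most one, so we may assume $W\le J$.

Let $\mathcal E$ be the event that the noise condition of Lemma 2(i) fails on the alarm subchannel, or that an audit test errs before any restart. Then $\mathbb P(\mathcal E)\le2/T$, and $\mathcal E$ contributes at most $4$ to the expected loss.

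A *fault* is an error in a control test, or a failure of (6) with $u=N$ for the alarm wave of a stage. The run is *regular* until a fault or an event in the definition of $\mathcal E$ first occurs.

*1) Regular runs.* We bound the quantities below on any regular initial part of the run that ends no later than the first retirement. The bounds will show that no retirement occurs.

On such a part, all agents have the same control outputs, and hence the same stages and estimates. Noise alone activates no agent, so every completed stage contains a violation.

Let $c_j$ be the largest cost observed in stage $j$. The cost selected for the report on this stage has value at least $c_j-1/J$. Each copy of the rule receives its report before it proposes its next point. At most one stage per copy has not yet been reported; if that stage contains a violation, append its largest cost for the purpose of the analysis.

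Applying Definition 2 to each copy shows that at most $2J$ stages contain a violation. There are therefore at most $2J+1$ stages, and
$$\sum_{j:\,c_j>1/T}c_j\le2W+2.\tag{13}$$

Let $n_i$ count the agents that are active in the alarm wave in slot $i$, after the costs of that slot are revealed. We claim that each stage satisfies
$$\sum_in_i\le G.\tag{14}$$
Within a stage, $n_i$ is nondecreasing, and every triple of slots ends with an alarm slot. The triples whose alarm slot has $n_i<N$ contribute at most $3\Gamma(N,f)$. Once an alarm slot has $n_i=N$, the stage occupies at most $\bar b+2$ frames, counting the current one. Allowing one more frame for an incomplete triple proves (14).

In each stage, a counter therefore increases by at most $G+\bar b+1$. No counter exceeds $Q$, so a regular run has neither a retirement nor a restart.

In stage $j$, we have $\ell_i\le1/T+c_jn_i/N$, and $n_i=0$ if the stage has no violation. By (13) and (14), a regular run has loss at most
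$$1+\frac{4WG}N\le W\Big(c_0\,\chi\,\frac{\ln T}N+C\,\bar b\ln\frac Nf\Big).\tag{15}$$
Here we used $\theta^{-1}\le32\kappa^2\chi$.

*2) Probability of a fault.* A control test can err only if some input is zero. It must then belong to a report or begin with an active agent. By (14), at most $Q$ such tests begin while the run is regular. At most $2J+1\le Q$ alarm waves begin during that time.

By Lemma 2, each of these tests and waves causes a fault with conditional probability at most $f$. The probability that regularity ends with a fault is therefore at most $2Qf$. In particular, the up to $T$ idle tests do not enter this union bound.

*3) Loss before a restart.* We now bound this loss deterministically outside $\mathcal E$, allowing any number of faults. An audit lasts
$$P\le CQ\ln T\,\ln(NT)$$
slots. Call an audit *calm* if it begins with equal records and no retired agent, and no counter increases during it.

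An agent's record and the clock determine all its control outputs, and hence its estimate, as long as it has not retired. During a calm audit, all estimates therefore agree and no agent is active. Consequently $\ell_i\le1/T$ in every slot of that audit.

The counters increase at most $N(Q+1)$ times in total. At most one audit begins with unequal records or a retired agent, because that audit triggers the restart or is cut off by the horizon. Hence the loss before the restart, or over the whole run if there is none, is at most
$$1+2P\big(N(Q+1)+1\big).\tag{16}$$

*4) Loss after a restart.* Unless an audit has erred, all agents restart together. The new run has at most $T$ tests and $T$ stages, and it uses $f=T^{-2}$. Conditionally on the past, it is regular with probability at least $1-3/T$. By (15), its conditional expected loss is at most
$$6+CJ\bar b\ln(NT)\le CZ.\tag{17}$$

*5) Choice of $f$.* The constants in (15)–(17) do not depend on $C_2$. With $f=Z^{-C_2}$, the definitions give $Q\le CC_2Z^2$ and $P\le CQZ^2$. Thus (16) and (17) sum to at most $CQ^2Z^3$.

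By step 2, runs that have a fault and lie outside $\mathcal E$ contribute at most
$$2Qf\cdot CQ^2Z^3\le CC_2^3\,Z^{9-C_2}$$
to the expected loss. Since $Z\ge2$, this is at most one when $C_2$ is sufficiently large. Adding (15) and the contribution of $\mathcal E$, and using $\ln(N/f)\le(C_2+1)\ln Z$, completes the proof. ∎

### G. Proof of Proposition 3

Put $\Sigma:=\sum_{i<T}\alpha_i$. We derive one lower bound that increases with $\Sigma$ and one that decreases with it.

Condition on all variables up to iteration $i$, except one noise sample $w$ entering $\hat v_{2,i}$. Then $h_{2,i+1}-h_{1,i+1}$ equals a constant plus $(\alpha_i/B)|z+w|^2$ for some fixed $z$. The variable $|z+w|^2$ has density at most $1/\sigma^2$, so its mean distance from any constant is at least $\sigma^2/4$. The disagreement term of the loss gives
$$R_T\ge\frac{\sigma^2\Sigma}{4BN^2}.\tag{18}$$

Next, let agent 2 always have zero cost. By (7) and the nonexpansiveness of the projection,
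$$\mathbb E|\lambda_{2,i+1}-\lambda_{2,i}|\le C_3\alpha_i,\qquad C_3:=2(N+2\sigma^2),$$
whatever the other costs are. Take $m:=\lfloor4C_3\Sigma\rfloor+1$ disjoint intervals of length $\lfloor T/m\rfloor$. On one of them, the step sizes between its slots sum to at most $1/(4C_3)$.

Set all costs to zero before the first slot $i_0$ of that interval. Choose $y\in\{0,1\}$ with $|\mathbb E\lambda_{2,i_0}-y|\ge1/2$. Give agent 1 the cost $|h-y|$ throughout the interval, and keep all other costs zero. In each slot of the interval,
$$\mathbb E|h_{2,i}-y|\ge\mathbb E|\lambda_{2,i}-y|\ge1/4.$$
The left inequality in (3) also holds for estimates outside $\mathcal X$, and it gives
$$R_T\ge\frac{\lfloor T/m\rfloor}{4N^2}.\tag{19}$$
If $\Sigma\ge\sqrt T$, the claim follows from (18). Otherwise it follows from (19). ∎
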